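\documentclass[reqno,12pt]{amsart}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{rem}{Remark}[section]

\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\cC{\mathcal{C}}

\begin{document}

\title{High-Frequency Betting: Between Cash and Buy-and-Hold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hakobyan and Lototsky proved that high-frequency betting of a fixed
fraction of wealth leads to a geometric Brownian motion if the noise in the
log-returns is stationary and ergodic, satisfies the invariance principle,
and has a finite third moment. We give a shorter proof by interpolating the
log-wealth between two trivial strategies: betting nothing and betting
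everything. The proof needs only the second moment in place of the third,
and the convergence is uniform over all fractions in $[0,1]$.
\end{abstract}

\maketitle

\section{Introduction}

A gambler with an edge has to decide how much to stake. Kelly \cite{Kelly}
answered the question by staking the same fraction $f$ of the current wealth
in every round, with $f$ chosen to maximize the exponential rate of growth.
The best fraction is rarely available in closed form, but the problem becomes
explicit when the bets are small and frequent. The wealth is then close to a
geometric Brownian motion whose growth rate $f\mu-f^2\sigma^2/2$ is a parabola
in $f$; see Thorp \cite[Section 7.1]{Thorp}.

For independent returns, Lototsky and Pollok \cite[Section 4.1]{LP} justify
this approximation using predictable characteristics of semimartingales.
Hakobyan and Lototsky \cite{HL}, in their study of the risk of Kelly
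strategies, extend it to dependent returns. Their main limit theorem,
\cite[Theorem 3.1]{HL}, links the discrete and continuous time parts of that
work and shows that dependence changes the fluctuations of the limiting wealth
but not its growth rate. The proof expands each term of the log-wealth in
powers of the log-return, finds the limit of an auxiliary process built from
the Taylor polynomials, bounds the third derivative, and estimates the expected
sum of the cubic remainders. The last step requires a third moment.

In this paper, we reprove \cite[Theorem 3.1]{HL} by keeping the returns fixed
and varying the strategy. At $f=0$ (cash), the log-wealth is zero. At $f=1$
(buy-and-hold), it is the sum of the log-returns, and its convergence is an
assumption of the theorem. In between, the log-wealth is determined by its
second derivative in $f$, which is minus a sum of squares and converges by the
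ergodic theorem. There is no auxiliary process, no third derivative, and no
moment estimate. As a result, for stationary ergodic noise satisfying the
invariance principle, finite variance is enough, and the convergence is uniform
on the closed interval $0\leq f\leq 1$.

The ingredients have a history. The gap between the log-return of a portfolio
and the weighted average of the log-returns of its assets is the excess growth
rate of Fernholz and Shay \cite{FS}; see Pal and Wong \cite{PW} and Campbell
and Wong \cite{CW} for discrete time. The second derivative of the log-wealth
with respect to the portfolio is central to Cover's work \cite{Cover}. The
inequality we use also follows, after summation, from Dragomir's refinement of
Young's inequality \cite{Dr1,Dr2}, and Bach \cite{Bach} has two-sided bounds of
a similar kind in the other variable. Controlling a product through the largest
increment and the sum of squared increments goes back at least to McLeish
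\cite{McLeish}. Arguing path by path is in the spirit of F\"ollmer
\cite{Follmer}, whose calculus Han and Schied \cite{HS} apply to constant
portfolios in continuous time. Our contribution is the observation that the
inequality reduces the limit theorem to a single ergodic average.

Section \ref{sec:DT} proves the inequality. Section \ref{sec:HFC} deduces the
limit theorem and then treats the optimal fractions. Section \ref{sec:CT}
applies the same inequality to continuous semimartingales. The complete proof
of the main result consists of the proofs of Proposition \ref{prop:chord} and
Theorem \ref{thm:main}; no result of \cite{HL} is used.

We write $\bR_+=[0,+\infty)$, and $B$ is a standard Brownian motion. The spaces
$\cC(\bR_+)$ and $\cC([0,1]\times\bR_+)$ of continuous functions carry a metric
of locally uniform convergence, and $\Rightarrow$ stands for weak convergence.

\section{Discrete Time}
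\label{sec:DT}

Nothing in this section is random.

\begin{dfn}
Given real numbers $x_1,x_2,\ldots$, called the {\tt log-returns}, and a
{\tt strategy} $f\in[0,1]$, the {\tt wealth} after $m\geq 0$ bets is
\begin{equation}
\label{wealth}
W^f_m=\prod_{k=1}^m(1+fr_k),\qquad r_k=e^{x_k}-1.
\end{equation}
\end{dfn}

When the log-returns are small, the graph of $f\mapsto \ln W_m^f$ is squeezed
between two nearby parabolas with the same endpoints.

\begin{prop}
\label{prop:chord}
If $|x_k|\leq\delta$ for $k=1,\ldots,m$, then, for every $f\in[0,1]$, there is a
number $\lambda\in[e^{-2\delta},e^{2\delta}]$ such that
\begin{equation}
\label{chord}
\ln W^f_m=f\sum_{k=1}^m x_k+\lambda\,\frac{f(1-f)}{2}\sum_{k=1}^m x_k^2.
\end{equation}
\end{prop}

\begin{proof}
Put $L(f)=\ln W^f_m$ and $Q=\sum_{k=1}^m x_k^2$. Then
$$
L(0)=0,\qquad L(1)=\sum_{k=1}^m x_k,\qquad
-L''(f)=\sum_{k=1}^m\left(\frac{r_k}{1+fr_k}\right)^2.
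$$
As $f$ goes from $0$ to $1$, the ratio $r_k/(1+fr_k)$ moves monotonically from
$e^{x_k}-1$ to $1-e^{-x_k}$. By the mean value theorem, each of these two
numbers is $x_k$ times a factor in $[e^{-\delta},e^{\delta}]$. Hence
$e^{-2\delta}Q\leq -L''\leq e^{2\delta}Q$ on $[0,1]$.

The function $L(f)-fL(1)-\lambda Qf(1-f)/2$ vanishes at $f=0$ and $f=1$, and its
second derivative is $L''+\lambda Q$. It is therefore concave and non-negative
for $\lambda=e^{-2\delta}$, and convex and non-positive for
$\lambda=e^{2\delta}$. This gives \eqref{chord}.
\end{proof}

\section{High-Frequency Compounding}
\label{sec:HFC}

Fix $\mu\in\bR$, $\sigma>0$, and a sequence of random variables
$\xi_k,\ k\geq1$. With $n$ bets per unit of time, the log-returns are
\begin{equation}
\label{returns}
x_{n,k}=\frac{b}{n}+\frac{\sigma\xi_k}{\sqrt n},\qquad
b=\mu-\frac{\sigma^2}{2},
\end{equation}
and $r_{n,k}=e^{x_{n,k}}-1$. At the grid points $t=m/n$, $m=0,1,2,\ldots$, set
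\begin{equation}
\label{HFwealth}
W^{n,f}_t=\prod_{k=1}^m(1+fr_{n,k}),\qquad
S^n_t=\frac{1}{\sqrt n}\sum_{k=1}^m\xi_k.
\end{equation}
As in \cite{HL}, both $\ln W^{n,f}_t$ and $S^n_t$ are extended to all $t\geq0$ by
linear interpolation. We consider two conditions on the noise.

\smallskip
{\sc Condition (A1).} The sequence $\xi_k,\ k\geq1$, is strictly stationary and
ergodic, with $\bE[\xi_1]=0$ and $\bE[\xi_1^2]=1$.

\smallskip
{\sc Condition (A2).} For some $\varrho>0$, $S^n\Rightarrow\varrho B$ in
$\cC(\bR_+)$.
\smallskip

Theorem 3.1 of \cite{HL} assumes {\sc (A1)}, {\sc (A2)}, a formula for
$\varrho^2$ in terms of the covariances of $\xi$, and $\bE|\xi_1|^3<\infty$. By
\cite[Remark 3.2]{HL}, further work reduces the last assumption to a moment of
some order $p>2$. We need only {\sc (A1)} and {\sc (A2)}.

The proof relies on two textbook facts. The first is Birkhoff's ergodic
theorem: under {\sc (A1)}, $m^{-1}\sum_{k=1}^m h(\xi_k)\to\bE[h(\xi_1)]$ with
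probability one whenever $\bE|h(\xi_1)|<\infty$. The second is that, in
separable metric spaces, weak convergence is preserved by continuous maps and
by perturbations whose size tends to zero in probability
\cite[Theorems 2.7 and 3.1]{Bill}.

\begin{thm}
\label{thm:main}
Let $g(f)=f\mu-f^2\sigma^2/2$. Under {\sc (A1)}, with probability one,
\begin{equation}
\label{pathwise}
\lim_{n\to\infty}\ \sup_{0\leq f\leq1,\ 0\leq t\leq T}
\big|\ln W^{n,f}_t-g(f)\,t-f\sigma S^n_t\big|=0
\quad\text{for all } T>0.
\end{equation}
Under {\sc (A1)} and {\sc (A2)}, the random functions
$(f,t)\mapsto W^{n,f}_t$ converge weakly in $\cC([0,1]\times\bR_+)$ to
\begin{equation}
\label{limit}
W^f_t=\exp\left(\left(f\mu-\frac{f^2\sigma^2}{2}\right)t
+f\sigma\varrho B_t\right).
\end{equation}
\end{thm}

\begin{proof}
We can take $T$ to be an integer. Below, $o(1)$ tends to zero as $n\to\infty$,
uniformly in $k,m\leq nT$ and $f\in[0,1]$.

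By the ergodic theorem, almost every outcome has the following property: for
each $\varepsilon>0$ there is a $C$ such that
$|\sum_{k=1}^m\xi_k^2-m|\leq\varepsilon m+C$ for all $m$. Fix such an outcome.
Dividing by $n$,
$$
\frac1n\sum_{k=1}^m\xi_k^2=\frac mn+o(1),
$$
and subtracting two consecutive sums gives $\xi_k/\sqrt n=o(1)$. Therefore
$x_{n,k}=o(1)$ and
$$
\sum_{k=1}^m x_{n,k}^2
=\frac1n\sum_{k=1}^m
\left(\sigma^2\xi_k^2+\frac{2b\sigma\xi_k}{\sqrt n}+\frac{b^2}{n}\right)
=\sigma^2\,\frac mn+o(1).
$$
Proposition \ref{prop:chord} now applies with $\lambda=1+o(1)$: at $t=m/n$,
$$
\ln W^{n,f}_t=f\,(bt+\sigma S^n_t)+\frac{f(1-f)}{2}\,\sigma^2t+o(1)
=g(f)\,t+f\sigma S^n_t+o(1).
$$
The difference in \eqref{pathwise} is linear in $t$ between the grid points, so
\eqref{pathwise} follows.

The function $(f,t)\mapsto g(f)t+f\sigma S^n_t$ depends continuously on
$S^n\in\cC(\bR_+)$. Thus {\sc (A2)} and \eqref{pathwise} give
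$\ln W^{n,f}_t\Rightarrow g(f)t+f\sigma\varrho B_t$ in
$\cC([0,1]\times\bR_+)$, and exponentiation is continuous on this space.
\end{proof}

\begin{rem}
\label{rem:uniform}
The conclusion of \cite[Theorem 3.1]{HL} is that $W^{n,f}\Rightarrow W^f$ in
$\cC(\bR_+)$, uniformly for $f$ in compact subsets of $(0,1)$. Joint convergence
in $(f,t)$ contains this conclusion, with uniformity on all of $[0,1]$. Indeed,
the map $(f,w)\mapsto w(f,\cdot)$ is continuous from
$[0,1]\times\cC([0,1]\times\bR_+)$ to $\cC(\bR_+)$. So, whenever $f_n\to f$
along a subsequence, both $W^{n,f_n}$ and $W^{f_n}$ converge weakly to $W^f$
along it. By compactness of $[0,1]$,
$$
\lim_{n\to\infty}\ \sup_{0\leq f\leq1}
\big|\bE[H(W^{n,f})]-\bE[H(W^f)]\big|=0
$$
for every bounded continuous function $H$ on $\cC(\bR_+)$.
\end{rem}

The next example satisfies {\sc (A1)} and {\sc (A2)} and has no moments beyond
the second.

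\begin{exm}
Let $\eta_k,\ k\geq0$, be iid with mean zero, unit variance, and
$\bE|\eta_0|^p=\infty$ for every $p>2$; a density with tails of order
$|x|^{-3}(\ln|x|)^{-2}$ will do. The sequence
$\xi_k=(\eta_k+\eta_{k-1})/\sqrt2$ satisfies {\sc (A1)}, has no moment of order
$p>2$, and
$$
\sum_{k=1}^m\xi_k=\sqrt2\sum_{k=1}^m\eta_k+\frac{\eta_0-\eta_m}{\sqrt2}.
$$
As in the proof above, $\max_{m\leq nT}|\eta_m|/\sqrt n\to0$ with probability
one, and then Donsker's theorem gives {\sc (A2)} with $\varrho=\sqrt2$.
Compared with independent returns, the limiting log-wealth has the same drift
and twice the variance.
\end{exm}

To find the Kelly strategy for a given $n$, one lets $t\to\infty$ first, whereas
Theorem \ref{thm:main} concerns bounded time intervals. The case $m=1$ of
Proposition \ref{prop:chord} handles this other order of limits and gives
\cite[Corollary 3.1]{HL} under {\sc (A1)} alone.

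\begin{cor}
\label{cor:opt}
Under {\sc (A1)}, for each $n\geq 1$ and $f\in[0,1]$, the limit
$g_n(f)=\lim_{t\to\infty}t^{-1}\ln W^{n,f}_t$ exists with probability one and is
non-random, and $g_n\to g$ uniformly on $[0,1]$. If also $0<\mu<\sigma^2$ and
$f_n^*$ maximizes $g_n$ on $[0,1]$, then
$$
\lim_{n\to\infty}f_n^*=\frac{\mu}{\sigma^2},\qquad
\lim_{n\to\infty}g_n(f_n^*)=\frac{\mu^2}{2\sigma^2}.
$$
\end{cor}

\begin{proof}
Because $|\ln(1+fr_{n,1})|\leq|x_{n,1}|$, the ergodic theorem gives
$$
g_n(f)=n\,\bE\big[\ln(1+fr_{n,1})\big]=fb+\bE[D_n(f)],
$$
where $D_n(f)=n\big(\ln(1+fr_{n,1})-fx_{n,1}\big)$. By \eqref{chord} with $m=1$,
for every outcome, $D_n(f)\to f(1-f)\sigma^2\xi_1^2/2$ uniformly in $f$.

The function $x\mapsto\ln(1-f+fe^x)-fx$ and its derivative vanish at $0$, and
its second derivative is $p(1-p)\in[0,1/4]$, with $p=fe^x/(1-f+fe^x)$. Hence
$$
0\leq D_n(f)\leq \frac{n\,x_{n,1}^2}{8}\leq\frac{(|b|+\sigma|\xi_1|)^2}{8}.
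$$
By dominated convergence, $g_n(f)\to fb+f(1-f)\sigma^2/2=g(f)$ uniformly in $f$.
Consequently $g_n(f_n^*)$ and $g(f_n^*)$ both tend to $\max_{[0,1]}g$. For
$0<\mu<\sigma^2$, the last two claims follow from the identity
$g(f)=\mu^2/(2\sigma^2)-\sigma^2(f-\mu/\sigma^2)^2/2$.
\end{proof}

\section{Continuous Time Compounding}
\label{sec:CT}

Proposition \ref{prop:chord} asks for two things: small log-returns and a limit
for the sum of their squares. Increments of a continuous semimartingale have
both. This gives the following version of \cite[Proposition 4.4]{HL}, with no
use of the It\^o formula and no passage to the limit in stochastic integrals.

\begin{prop}
\label{prop:CT}
Let $R$ be a continuous semimartingale with $R_0=0$ and quadratic variation
$\langle R\rangle$. Define $W^{n,f}$ as in Section \ref{sec:HFC}, with
$x_{n,k}=R_{k/n}-R_{(k-1)/n}$ in place of \eqref{returns}. Then, for every
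$T>0$,
$$
\lim_{n\to\infty}\ \sup_{0\leq f\leq1,\ 0\leq t\leq T}
\left|\ln W^{n,f}_t-fR_t-\frac{f(1-f)}{2}\langle R\rangle_t\right|=0
\quad\text{in probability.}
$$
\end{prop}

\begin{proof}
Take $T$ to be an integer. By continuity of $R$,
$\max_{k\leq nT}|x_{n,k}|\to0$. By the standard approximation of quadratic
variation \cite[Theorem II.22]{Protter},
$$
\max_{m\leq nT}\left|\sum_{k=1}^m x_{n,k}^2-\langle R\rangle_{m/n}\right|\to0
\quad\text{in probability.}
$$
Since $\sum_{k=1}^m x_{n,k}=R_{m/n}$, equality \eqref{chord} proves the claim with
$t$ restricted to the grid. To remove the restriction, note that the linear
interpolations of the continuous functions $R$ and $\langle R\rangle$ converge
to them uniformly on $[0,T]$.
\end{proof}

\section{Conclusions and Further Directions}

Under {\sc (A1)} and {\sc (A2)}, the high-frequency log-wealth is asymptotically
a parabola in $f$. Its value at $f=1$ comes from the invariance principle, and
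its curvature $-\sigma^2t$ comes from the ergodic theorem. The curvature depends
only on the one-dimensional distribution of the noise, which explains why
$\varrho$ enters the random part of \eqref{limit} and not the drift.

The two parabolas in Proposition \ref{prop:chord} merge because the largest
log-return tends to zero. Models whose limit has jumps, such as those in
\cite[Section 4.2]{LP}, lack this property and are not covered here. It would be
interesting to know whether interpolation in $f$ also gives a short treatment
of such models when the returns are dependent.

\end{document}
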